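# Minimax Bounds for Simulation-Based Optimization on Arbitrary Convex Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a strongly convex function with Lipschitz derivatives of order $D\ge2$, when its values must be simulated and the simulator works only inside a convex body $\Theta\subset\mathbb R^K$. We modify the generalized inexact Newton method of Martinoli, Seri and Corsi so that it never leaves $\Theta$ and has mean squared error $O(T^{-D/(D+1)})$ after $T$ simulations, wherever the minimizer lies. We then bound the effect of the shape of $\Theta$. Suppose that the simulation bias is asymptotically negligible and that condition numbers up to at least 2 are allowed. For large $T$, the minimax error is proportional to $(\mathcal C/T)^{D/(D+1)}$, and for every convex body $\mathcal C$ lies, up to constants depending only on $D$, between $\mathcal A$ and $\mathcal A^{1+1/(2D+1)}$. Here $\mathcal A$ is the value of a local A-optimal design problem on $\Theta$. Neither exponent can be improved. We also find that $\mathcal C$ has order $K^2$ for boxes, smooth bodies and bounded covariance matrices, and order $K^{2+1/(4D)}$ for correlation matrices.

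Keywords: stochastic approximation; simulation-based estimation; constrained parameters; optimal design; minimax rates.

JEL classification: C61; C15; C44.

## 1 Introduction

Many estimators minimize a criterion $F(\theta)$ that is available only through simulation. Usually the model makes sense only on a restricted parameter space $\Theta$: one cannot draw shocks whose correlation matrix is not positive semidefinite. An optimization algorithm must then keep inside $\Theta$ both its iterates and the points that it uses to approximate derivatives.

Martinoli, Seri and Corsi (2024), henceforth MSC, introduce the generalized inexact Newton method (GINM). It fits a polynomial of degree $D$ to simulated values around the current iterate and uses the derivatives of the fit. Their main stochastic result, Theorem 14, assumes strong convexity and an interior minimizer. With about $i^\nu$ simulations per point and radius $i^{-\rho}$ at step $i$, it gives, under conditions on the step sizes,

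$$\|\theta^{(n+1)}-\theta^\star\|=O_{\mathbb P}\big(n^{-(\nu/4-D\rho/2)\wedge(D\rho/2)}\big).$$

In terms of the total number $T\asymp n^{1+\nu}$ of simulations, this is slower than $T^{-1/8}$ for every $D$.

Sharper results are known when $F$ can be evaluated freely around each iterate. The optimal order of the squared error is then $T^{-D/(D+1)}$ (Fabian, 1967; Polyak and Tsybakov, 1990). Akhavan et al. (2024) obtain the bound $(K^2/T)^{D/(D+1)}$ in dimension $K$, and Zhang et al. (2026) and Loginov et al. (2026) show that the factor $K^2$ is necessary. The constrained version of the upper bound keeps the iterates in $\Theta$ but evaluates $F$ outside it. We ask what replaces $K^2$ when this is impossible, and we make four contributions. All of them assume that $\Theta$ is a convex body, $F$ is strongly convex and $D\ge2$.

First, we construct a variant of GINM that simulates only inside $\Theta$, and we prove a finite-sample bound for it (Theorem 1). When the simulated values have mean squared error $O(1/N)$ after $N$ draws, as in MSC, the error is $O_{\mathbb P}(T^{-D/(2D+2)})$, and the minimizer may lie on the boundary. The exponent is the classical one. The new part is the dependence on $\Theta$.

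The other contributions concern large $T$. They assume that the bias is of smaller order than $N^{-1/2}$ and that the ratio of the two curvature bounds is at least 2.

Second, we prove that the factor $\mathcal C$ replacing $K^2$ satisfies, for every convex body,

$$\mathcal A\ \lesssim\ \mathcal C\ \lesssim\ \mathcal A\,\min\{K,\mathcal A^{1/(2D+1)}\}.$$

The quantity $\mathcal A\ge K^2$ measures the difficulty of ordinary linear regression near the worst point of $\Theta$. The lower bound applies to all adaptive algorithms, and neither bound contains a logarithm (Theorem 2).

Third, we show that both exponents of $\mathcal A$ are optimal. Some bodies attain the lower bound, and some polytopes attain $\mathcal A^{1+1/(2D+1)}$ up to a logarithmic factor (Theorem 3).

Fourth, we find the exact order of $\mathcal C$ for several parameter spaces (Theorem 4). For boxes, smooth bodies and covariance matrices, the best known rate can be reached without infeasible evaluations. For correlation matrices it cannot.

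Section 2 introduces the notation and the geometric quantities. Section 3 describes the algorithm and its sources, and Section 4 states the general results. Section 5 discusses computation, Section 6 treats the examples and Section 7 concludes. All proofs are in Section 8.

## 2 Notation and Preliminary Results

Throughout, $D\ge2$ is an integer and $\Theta\subset\mathbb R^K$ is compact and convex with nonempty interior. The constants $C,C_0,C_1,\dots$ depend only on $D$. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when $x\lesssim y\lesssim x$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\mathsf B$ is the unit ball.

Let $t_l=l/D$ for $l=0,\dots,D$. Let $\alpha_l$ be the weights for which $\sum_l\alpha_lp(t_l)=p'(0)$ for all polynomials $p$ of degree at most $D$.

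A *design* is a probability measure $\mu$ on $\Theta$ with nonsingular covariance matrix $\Sigma$. We write $\vartheta$ for a draw from $\mu$, $\bar\vartheta$ for its mean, and $U=\vartheta-\bar\vartheta$. The eigenvalues of $\Sigma$ are $\lambda_1\le\dots\le\lambda_K$. The radius of $\mu$ around $\theta\in\Theta$ and its spread constant (Alon et al., 1998) are

$$\ell=\max_{x\in\operatorname{supp}\mu}\|x-\theta\|,\qquad s^2=\sup\{\operatorname{Var}\varphi(\vartheta):\varphi\text{ is 1-Lipschitz}\}.$$

For $0\le q<K$, let $k_q$ be the smallest positive integer with $k_q^{2D}\ge s^2/\lambda_{q+1}$, and let $k_K=1$.

**Definition 1.** We set

$$\mathcal A(\mu,\theta)=\ell^2\operatorname{tr}\Sigma^{-1},\qquad\Gamma(\mu,\theta)=\mathcal A(\mu,\theta)\min_{0\le q\le K}(q+k_q),$$

and

$$\mathcal A=\sup_{\theta\in\Theta}\inf_\mu\mathcal A(\mu,\theta),\qquad\Gamma=\sup_{\theta\in\Theta}\inf_\mu\Gamma(\mu,\theta).$$

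Thus $\mathcal A(\mu,\theta)$ is the usual A-optimality criterion for the slopes of a linear regression, with the design rescaled to unit radius.

**Lemma 1.** *(i) We have $K^2\le\mathcal A\le\Gamma\le3\mathcal A\min\{K,\mathcal A^{1/(2D+1)}\}<\infty$.*

*(ii) There is a finite list of designs which contains, for each $\theta\in\Theta$, a design with $\Gamma(\mu,\theta)\le2\Gamma$.*

We use two standard facts.

**P** (Poincaré inequalities; see Bakry et al., 2014). The uniform law on a cube of side $t$ has $s^2\le t^2/\pi^2$. The uniform law on a sphere of radius $t$ in $\mathbb R^K$, $K\ge2$, has $s^2\le t^2/(K-1)$. A standard Gaussian law conditioned on a convex body has $s^2\le1$.

**W** (Vershynin, 2018, Section 4.4). Consider a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and are zeros, random signs, or centered Gaussians of variance at most one. Its operator norm is at most $C\sqrt n$ with probability at least $11/12$.

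## 3 Description of the Algorithm

### 3.1 Feasible Probes

Regressing directly on an A-optimal design can give a large bias, because the nonlinear part of $F$ is amplified by $\Sigma^{-1}$. We therefore derive two other sampling schemes from the design.

Fix $\theta$ and $\mu$. Let $q$ attain the minimum in Definition 1, and put $k=k_q$. Let $u_1,\dots,u_q$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_q$, and let $Q$ be the projection on their span.

The *averaging probe* handles the directions in which the design is wide. Draw independently $k$ copies $U_j$ of $U$ and $k$ indices $l_j$ uniform on $\{0,\dots,D\}$. Set

$$Z^{\rm a}=\bar\vartheta-\theta+\frac1k\sum_{j=1}^kt_{l_j}U_j,\qquad W^{\rm a}=(D+1)(I-Q)\Sigma^{-1}\sum_{j=1}^k\alpha_{l_j}U_j.$$

The *tilting probe* handles the $q$ thinnest directions. Let $\tau=(\operatorname{tr}\Sigma^{-1})^{-1/2}$ and $\phi(x)=(x+\sqrt{1+x^2})/2$. Draw $G=\sum_{j\le q}G_ju_j$, with the $G_j$ independent and uniform on $[-1,1]$. Set

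$$Z^{\rm t}=z(G):=\mathbb E_\mu\big[\phi(\tau\langle\Sigma^{-1}U,G\rangle)\,(\vartheta-\theta)\big],\qquad W^{\rm t}=6G/\tau,$$

where $\mathbb E_\mu$ integrates over $\vartheta$ only.

A *probe* $(Z,W)$ equals $(Z^{\rm a},2W^{\rm a})$ or $(Z^{\rm t},2W^{\rm t})$, each with probability $1/2$.

### 3.2 Approximating Algorithm

Take a finite list of designs and a number $\bar\Gamma$ such that every $\theta\in\Theta$ has a design in the list with $\Gamma(\mu,\theta)\le\bar\Gamma$. By Lemma 1, $\bar\Gamma=2\Gamma$ is possible. Let $\rho_*>0$ be the smallest value of $(\operatorname{tr}\Sigma)^{1/2}$ in the list, so that $\ell\ge\rho_*$ always. Put

$$C_0=24+2(D+1)\sum_l\alpha_l^2,\qquad P=\lceil8C_0\bar\Gamma\rceil.$$

We write $\hat F_N$ for a value computed from $N$ simulations. Start from any $\theta^{(0)}\in\Theta$. Given $N_i$, a radius $0<\rho_i\le\rho_*$ and a step size $\gamma$, step $i$ is as follows.

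1. Take the first design in the list with $\Gamma(\mu,\theta^{(i)})\le\bar\Gamma$, and set $h=\rho_i/\ell\le1$.
2. Draw $P$ independent probes and form $H=P^{-1}\sum_jW_jZ_j'$. Repeat the draw until $\|H-I\|_F\le1/2$.
3. For each $j$, make $D+1$ calls to the simulator and compute $Y_j=h^{-1}\sum_l\alpha_l\hat F_{N_i}(\theta^{(i)}+t_lhZ_j)$.
4. Set $\hat g=H^{-1}P^{-1}\sum_jW_jY_j$. Let $\theta^{(i+1)}$ be the Euclidean projection of $\theta^{(i)}-\gamma\hat g$ on $\Theta$.

Step 3 fits a polynomial of degree $D$ along a ray and records its initial slope. Step 4 regresses these slopes on the directions $Z_j$, with the $W_j$ as instruments.

### 3.3 Relation with Other Approximation Algorithms

The architecture is that of the stochastic approximation version of GINM. Higher-order differences go back to Fabian (1967), and their randomized form to Polyak and Tsybakov (1990). Geometrically growing sample sizes, which we use below, appear in Friedlander and Schmidt (2012).

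Feasible evaluations have been studied mainly under low smoothness. Flaxman et al. (2005) shrink towards an inscribed ball, and Hazan and Levy (2014) use self-concordant barriers. Lam and Zhang (2021) and Zrnic and Mazumdar (2022) mix the iterate with Dirichlet vectors on the simplex. Loginov et al. (2026) treat some constraint sets for objectives that are merely convex. We know of no earlier two-sided bound for highly smooth strongly convex functions that follows the shape of an arbitrary convex body.

The averaging probe draws on Maurey's empirical method (Pisier, 1981). The analysis of both probes uses the leave-one-out and integration-by-parts arguments of Stein (1986).

Our lower bounds use Assouad's method (see Tsybakov, 2009), with the common radial cutoff and the summed divergences of Zhang et al. (2026). They also use the optimality condition for A-optimal designs (Kiefer, 1974). The polytope of Theorem 3 is suggested by recovery through thresholding in compressed sensing (see Foucart and Rauhut, 2013).

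## 4 Theoretical Results

### 4.1 Convergence of the Algorithm

We need one assumption on the function and one on the simulator. The constants in them are known.

**Fun** The function $F$ is of class $C^D$ on $\Theta$. For constants $0<m\le M$ and $L>0$, it satisfies $mI\preceq\nabla^2F\preceq MI$ and $\|\nabla^DF(x)-\nabla^DF(y)\|\le L\|x-y\|$ on $\Theta$. Its minimizer over $\Theta$ is $\theta^\star$, and $\kappa=M/m$.

**Sim** At each step an algorithm chooses finitely many calls $(\theta,N)\in\Theta\times\mathbb N$. A call costs $N$ and returns $\hat F_N(\theta)=F(\theta)+\xi+\zeta$. Conditionally on the past and on the calls of the step, the errors $\xi$ of that step are centered and uncorrelated, and

$$\mathbb E\xi^2\le\sigma^2/N,\qquad\mathbb E\zeta^2\le B^2N^{-2b},$$

where $\sigma,B\ge0$, $\sigma+B>0$ and $b\in[1/2,1]$.

*Remark 1.* The term $\zeta$ may be biased, dependent across calls and discontinuous in $\theta$. The mean squared error bound of order $1/N$ in Theorem 14 of MSC is covered by $\xi=0$ and $b=1/2$. A smooth function of independent simulation averages typically has $b=1$.

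We tune the algorithm by

$$\gamma=\frac1M,\qquad N_i=\lceil e^{i/(4\kappa)}\rceil,\qquad\rho_i=\min\Big\{\rho_*,\Big(\frac{\bar\Gamma v_i}{L^2}\Big)^{\frac1{2D+2}}\Big\},\qquad v_i=\frac{\sigma^2}{\kappa PN_i}+\frac{B^2}{N_i^{2b}}.$$

Let $\hat\theta_T$ be the last iterate that can be computed at total cost at most $T$.

**Theorem 1.** *Under **Fun** and **Sim**, all calls lie in $\Theta$ and, for every $T\ge1$,*

$$\mathbb E\|\hat\theta_T-\theta^\star\|^2\lesssim\frac{L^{\frac2{D+1}}(\bar\Gamma V_T)^{\frac D{D+1}}}{m^2}+\frac{\bar\Gamma V_T}{m^2\rho_*^2}+(\operatorname{diam}\Theta)^2\Big(\frac{\kappa\bar\Gamma}T\Big)^4,$$

*where $V_T=\sigma^2/T+B^2(\kappa\bar\Gamma/T)^{2b}$.*

*Remark 2.* (i) Since $V_T=O(1/T)$ even for $b=1/2$, the error is $O_{\mathbb P}(T^{-D/(2D+2)})$.

(ii) One can also use the polynomial schedules of MSC, with $N_i$ of order $i^\nu$ and $\rho_i$ of order $i^{-\rho}$. Recursion (8.2) then gives $O_{\mathbb P}(n^{-(\nu/2-\rho)\wedge(D\rho)})$. This exponent is at least twice the one in their Theorem 14.

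### 4.2 Minimax Bounds

Let $\mathfrak M_T$ be the minimax value of $\mathbb E\|\hat\theta-\theta^\star\|^2$. The supremum is over the functions and simulators satisfying **Fun** and **Sim**. The infimum is over all randomized adaptive algorithms whose cost never exceeds $T$.

**Reg** We have $\sigma>0$ and $M\ge2m$, and either $B=0$ or $b>1/2$.

Define $\mathcal C_T$ by

$$\mathfrak M_T=\frac{L^{2/(D+1)}}{m^2}\Big(\frac{\sigma^2\,\mathcal C_T}T\Big)^{D/(D+1)},$$

and let $\underline{\mathcal C}$ and $\overline{\mathcal C}$ be its lower and upper limits as $T\to\infty$. These limits measure the factor by which $\Theta$ multiplies the number of simulations needed for a given small error. We write $\mathcal C\asymp x$ when both are of order $x$.

The next theorem is our main result.

**Theorem 2.** *Under **Fun**, **Sim** and **Reg**, every convex body satisfies*

$$\mathcal A\ \lesssim\ \underline{\mathcal C}\ \le\ \overline{\mathcal C}\ \lesssim\ \Gamma\ \le\ 3\mathcal A\min\{K,\mathcal A^{1/(2D+1)}\}.$$

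*Remark 3.* The functions used in all our lower bounds have interior minimizers, which may approach the boundary as $T$ grows. Assuming an interior optimum, as MSC do, therefore does not remove the effect of the geometry on the worst-case error.

**Theorem 3.** *Suppose that **Fun**, **Sim** and **Reg** hold.*

*(i) Let $K\ge2$ and $0<a\le1/2$. If $\Theta$ is the convex hull of $a\mathsf B$ and a unit vector, then $\mathcal C\asymp\mathcal A\asymp K^2/a^2$.*

*(ii) For every integer $q\ge4$ there is a polytope of dimension $16q^2+1$ for which*

$$\underline{\mathcal C}\gtrsim(\mathcal A/\ln\mathcal A)^{1+1/(2D+1)}.$$

*Remark 4.* In both families $\mathcal A$ is unbounded. Hence the exponent $1$ in the lower bound of Theorem 2 cannot be raised, and the exponent $1+1/(2D+1)$ in the upper bound cannot be lowered.

## 5 Computational Aspects

The algorithm makes at most $1+4\kappa\ln T$ steps. Each consists of $(D+1)P\asymp\bar\Gamma$ calls that can run in parallel, one linear system of size $K$ and one projection. Step 2 requires no simulation and at most two attempts on average.

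For a finitely supported design, $z(G)$ is a finite sum. Such designs suffice for the last bound of Theorem 2, because Carathéodory's theorem lets one match the mean and covariance of any design on finitely many points of its support.

Lemma 1(ii) rests on compactness, and we do not claim that its list can be found efficiently. However, Theorem 1 holds for any list. A single design can always be used, with $\ell$ bounded by $\operatorname{diam}\Theta$. This is already optimal in order for the two matrix examples below.

## 6 Applications

Spaces of symmetric matrices carry the Frobenius inner product, and $K$ is their dimension.

**Theorem 4.** *Suppose that **Fun**, **Sim** and **Reg** hold.*

*(i) We have $\mathcal C\asymp K^2$ if $\Theta$ is a box, or has a unique supporting hyperplane at each boundary point, or is the set of symmetric $n\times n$ matrices with $0\preceq X\preceq I$.*

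*(ii) Let $\Theta$ be the set of $n\times n$ correlation matrices, $n\ge4$, identified with their off-diagonal parts. Then $\mathcal A\asymp K^2$ and $\mathcal C\asymp K^{2+1/(4D)}$.*

*Remark 5.* Sampling from a sphere of radius $a$ inscribed in $\Theta$ gives the factor $K^2(\operatorname{diam}\Theta/a)^2$, as shown in the proof of Theorem 3. For the cube and for correlation matrices, that factor is at best of order $K^3$.

## 7 Conclusions

For strongly convex objectives with $D\ge2$, a feasible version of GINM attains the optimal rate in the simulation budget on every convex body. Under **Reg**, the cost of the constraints is governed by a classical design criterion, up to a factor whose worst-case exponent is exactly $1/(2D+1)$.

We do not determine the exact order of $\mathcal C$ for every individual body, and Theorem 3 shows that $\mathcal A$ alone cannot do so. We also leave open the logarithm in Theorem 3(ii), and the sharp dependence on $\Theta$ for small budgets or for bias of order exactly $N^{-1/2}$.

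## 8 Proofs

### 8.1 Preliminary Lemmas

*Proof of Lemma 1.* (i) Both $\operatorname{tr}\Sigma$ and $s^2$ are at most $\mathbb E\|\vartheta-\theta\|^2\le\ell^2$. Hence

$$A:=\mathcal A(\mu,\theta)\ge\operatorname{tr}\Sigma\cdot\operatorname{tr}\Sigma^{-1}\ge K^2.$$

Using one fixed design for all $\theta$ shows that $\mathcal A<\infty$.

Put $x=A^{1/(2D+1)}\ge1$. If $x\ge K$, the choice $q=K$ gives $q+k_q\le2K$. Otherwise take $q=\lfloor x\rfloor<K$. Since $\operatorname{tr}\Sigma^{-1}\ge(q+1)/\lambda_{q+1}$,

$$s^2/\lambda_{q+1}\le A/(q+1)\le x^{2D}.$$

Thus $k_q\le\lceil x\rceil$ and $q+k_q\le3x$. The resulting bound on $\Gamma(\mu,\theta)$ is continuous and increasing in $A$, so it passes to the infimum and the supremum.

(ii) For fixed $\mu$, the map $\theta\mapsto\Gamma(\mu,\theta)$ is continuous. The relatively open sets $\{\theta:\Gamma(\mu,\theta)<2\Gamma\}$ cover $\Theta$, and we take a finite subcover. QED

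For a function $f$ on a convex body containing the origin, define

$$\mathcal Rf(x)=\sum_l\alpha_lf(t_lx)-\langle\nabla f(0),x\rangle.$$

**Lemma 2.** *If $\nabla^Df$ is $L$-Lipschitz, then $\nabla^D\mathcal Rf$ is $CL$-Lipschitz, and $\|\nabla^j\mathcal Rf(x)\|\le CL\|x\|^{D+1-j}$ for $0\le j\le D$.*

*Proof.* Let $f_0$ be $f$ minus its Taylor polynomial of degree $D$ at the origin. The operator $\mathcal R$ annihilates that polynomial, so $\mathcal Rf(x)=\sum_l\alpha_lf_0(t_lx)$. Taylor's theorem gives $\|\nabla^jf_0(x)\|\le L\|x\|^{D+1-j}$. Both claims follow with $C=\sum_l|\alpha_l|$. QED

### 8.2 Proofs of Approximation Results

Fix $\theta$, $\mu$ and $h\in(0,1]$, and put $\rho=h\ell$. Let $R$ be the result of applying $\mathcal R$ to $F(\theta+\cdot)$. By Lemma 2, on the convex set $(\Theta-\theta)\cap\rho\mathsf B$ we have

$$|R|\lesssim L\rho^{D+1},\qquad\|\nabla R\|\lesssim L\rho^D,\qquad\|\nabla^2R\|\lesssim L\rho^{D-1}.\tag{8.1}$$

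**Lemma 3.** *Under **Fun**, a probe satisfies $\theta+Z\in\Theta$ and $\|Z\|\le\ell$. Moreover,*

$$\mathbb E\,WZ'=I,\qquad\ell^2\,\mathbb E\|W\|^2\le C_0\Gamma(\mu,\theta),\qquad\|\mathbb E\,WR(hZ)\|\lesssim hL\rho^D.$$

*Proof.* **Averaging probe.** The point $\theta+Z^{\rm a}$ is an average of the points $\bar\vartheta+t_{l_j}U_j$. It lies in the convex hull of $\operatorname{supp}\mu$, which gives feasibility and $\|Z^{\rm a}\|\le\ell$. Independence, $\mathbb EU=0$ and $\sum_l\alpha_lt_l=1$ yield

$$\mathbb E\,W^{\rm a}(Z^{\rm a})'=I-Q,\qquad\mathbb E\|W^{\rm a}\|^2\le k(D+1)\Big(\sum_l\alpha_l^2\Big)\operatorname{tr}\Sigma^{-1}.$$

Let $Z_-=Z^{\rm a}-t_{l_1}U_1/k$. This vector is independent of $(l_1,U_1)$, and $\theta+Z_-$ lies in the same convex hull. Given $Z_-$, let $R_-$ be the result of applying $\mathcal R$ to $R(hZ_-+\cdot)$. Averaging over $l_1$ gives

$$\mathbb E_{l_1}\big[(D+1)\alpha_{l_1}R(hZ^{\rm a})\big]=\frac hk\langle\nabla R(hZ_-),U_1\rangle+R_-(hU_1/k).$$

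The $k$ summands of $W^{\rm a}$ contribute equally, so

$$\mathbb E\,W^{\rm a}R(hZ^{\rm a})=h(I-Q)\,\mathbb E\nabla R(hZ_-)+k\,\mathbb E\big[(I-Q)\Sigma^{-1}U_1\,R_-(hU_1/k)\big].$$

By (8.1), the first term has norm at most $ChL\rho^D$. The second vanishes if $q=K$.

Suppose that $q<K$. Points of the convex hull of $\operatorname{supp}\mu$ are within $2\ell$ of $\bar\vartheta$. Applying Lemma 2 twice, we see that $x\mapsto R_-(h(x-\bar\vartheta)/k)$ is Lipschitz on this hull with constant $CL(\rho/k)^Dh/k$. It extends to $\mathbb R^K$ with the same constant. Given $Z_-$, its standard deviation under $\mu$ is therefore at most $s$ times this constant.

For a unit vector $v$, the variable $v'(I-Q)\Sigma^{-1}U_1$ is centered and has variance at most $1/\lambda_{q+1}$. By the Cauchy–Schwarz inequality and the definition of $k$, the second term has norm at most

$$ChL\rho^D\,\frac{s}{k^D\sqrt{\lambda_{q+1}}}\le ChL\rho^D.$$

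**Tilting probe.** For fixed $G$, the variable $y=\tau\langle\Sigma^{-1}U,G\rangle$ has mean zero and variance $\tau^2G'\Sigma^{-1}G\le1$. Hence $\phi(y)>0$ and

$$\mathbb E_\mu\phi(y)=\tfrac12\mathbb E_\mu\sqrt{1+y^2}<1.$$

So $\theta+z(G)$ lies in the convex hull of $\theta$ and $\operatorname{supp}\mu$. This gives feasibility and $\|z(G)\|\le\ell$.

Since $\phi(y)-\phi(-y)=y$, we have

$$z(G)-z(-G)=\mathbb E_\mu[y(\vartheta-\theta)]=\tau G.$$

The law of $G$ is symmetric and $\mathbb E\,GG'=Q/3$. Therefore

$$\mathbb E\,W^{\rm t}(Z^{\rm t})'=Q,\qquad\mathbb E\|W^{\rm t}\|^2=12q\operatorname{tr}\Sigma^{-1}.$$

Symmetry also gives

$$\mathbb E\,W^{\rm t}R(hZ^{\rm t})=\frac3\tau\mathbb E\big[G\{R(hz(G))-R(hz(-G))\}\big]=3h\,\mathbb E\big[G\langle G,\beta(G)\rangle\big],$$

where

$$\beta(G)=\int_0^1\nabla R\big(thz(G)+(1-t)hz(-G)\big)\,dt.$$

By (8.1), $\|\beta\|\lesssim L\rho^D$.

The key point is that the Jacobian of $z$ is small in nuclear norm. Indeed,

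$$\partial z=\tau\,\mathbb E_\mu[\phi'(y)(\vartheta-\theta)(\Sigma^{-1}U)']Q,$$

and $0<\phi'<1$, so $\|\partial z\|_*\le\tau\ell\,\mathbb E\|\Sigma^{-1}U\|\le\ell$. The chain rule and (8.1) give $\|\partial\beta\|_*\lesssim L\rho^{D-1}h\ell=L\rho^D$.

For a continuously differentiable $f$, integration by parts gives $\mathbb E[G_jf]=\mathbb E[\frac12(1-G_j^2)\partial_jf]$. Put $\Delta=\sum_{j\le q}\frac12(1-G_j^2)u_ju_j'$, so that $\|\Delta\|\le1/2$. For every unit vector $v$,

$$\mathbb E\big[\langle v,G\rangle\langle G,\beta\rangle\big]=\mathbb E\langle v,\Delta\beta\rangle+\mathbb E\big[\langle v,G\rangle\operatorname{tr}(\Delta\,\partial\beta)\big].$$

We have $\mathbb E|\langle v,G\rangle|\le1$ and $|\operatorname{tr}(\Delta\,\partial\beta)|\le\|\partial\beta\|_*$. The right-hand side is thus at most $CL\rho^D$ in absolute value, and $\|\mathbb E\,W^{\rm t}R(hZ^{\rm t})\|\lesssim hL\rho^D$.

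The claims for the mixture follow by adding those for the two probes. QED

**Lemma 4.** *Under **Fun** and **Sim**, the estimator at step $i$ can be written as $\hat g=\nabla F(\theta^{(i)})+e+\eta$. Conditionally on the earlier steps, $\mathbb E\eta=0$ and*

$$\mathbb E\|\eta\|^2\lesssim\frac{\bar\Gamma\sigma^2}{PN_i\rho_i^2},\qquad\mathbb E\|e\|^2\lesssim L^2\rho_i^{2D}+\frac{\bar\Gamma B^2}{N_i^{2b}\rho_i^2}.$$

*Proof.* We drop the index $i$. For independent probes, Lemma 3 gives

$$\mathbb E\|H-I\|_F^2\le\ell^2\,\mathbb E\|W\|^2/P\le1/8.$$

A draw is therefore accepted with probability at least $1/2$. Acceptance at most doubles the expectation of a nonnegative function of the probes, and it ensures $\|H^{-1}\|\le2$.

Let $\bar\xi_j$ and $\bar\zeta_j$ be the sums of the errors on ray $j$, weighted by the $\alpha_l$. Then

$$Y_j=\langle Z_j,\nabla F(\theta)\rangle+h^{-1}\{R(hZ_j)+\bar\xi_j+\bar\zeta_j\}.$$

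The decomposition holds with

$$\eta=\frac{H^{-1}}{Ph}\sum_jW_j\bar\xi_j,\qquad e=\frac{H^{-1}}{Ph}\sum_jW_j\{R(hZ_j)+\bar\zeta_j\}.$$

Note that $\mathbb E\|W\|^2/h^2\le C_0\bar\Gamma/\rho^2$. Given the probes, the $\bar\xi_j$ are centered and uncorrelated with variance at most $C\sigma^2/N$. This proves the claims on $\eta$.

By convexity, the part of $e$ containing the $\bar\zeta_j$ has second moment at most $CB^2N^{-2b}\,\mathbb E\|W\|^2/h^2$. For the other part, under independent sampling, Lemma 3 and (8.1) give

$$\mathbb E\Big\|\frac1{Ph}\sum_jW_jR(hZ_j)\Big\|^2\lesssim L^2\rho^{2D}+\frac{\mathbb E\|W\|^2\,L^2\rho^{2D+2}}{Ph^2}\lesssim L^2\rho^{2D}.$$

QED

### 8.3 Proof of the Convergence Result

*Proof of Theorem 1.* Feasibility follows from Lemma 3 and the convexity of $\Theta$.

The minimizer $\theta^\star$ is the projection of $\theta^\star-\gamma\nabla F(\theta^\star)$ on $\Theta$. By **Fun**, the vector

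$$y=\theta^{(i)}-\theta^\star-\gamma\{\nabla F(\theta^{(i)})-\nabla F(\theta^\star)\}$$

has norm at most $(1-1/\kappa)\|\theta^{(i)}-\theta^\star\|$. Since projections are nonexpansive,

$$\|\theta^{(i+1)}-\theta^\star\|^2\le(1+1/\kappa)\|y-\gamma\eta\|^2+(1+\kappa)\gamma^2\|e\|^2.$$

Put $a_i=\mathbb E\|\theta^{(i)}-\theta^\star\|^2$. Using Lemma 4 and $\gamma=1/(\kappa m)$, we obtain, for any deterministic $N_i$ and $\rho_i\le\rho_*$,

$$a_{i+1}\le\Big(1-\frac1\kappa\Big)a_i+\frac C{\kappa m^2}\Big(L^2\rho_i^{2D}+\frac{\bar\Gamma v_i}{\rho_i^2}\Big).\tag{8.2}$$

With our radii, the last bracket is at most $\Psi(v_i)$, where

$$\Psi(v)=2L^{2/(D+1)}(\bar\Gamma v)^{D/(D+1)}+\bar\Gamma v/\rho_*^2.$$

The function $\Psi$ is increasing and satisfies $\Psi(tv)\le t\Psi(v)$ for $t\ge1$. As $b\le1$, we have $v_i\le(N_n/N_i)^2v_n\le4e^{(n-i)/(2\kappa)}v_n$ for $i\le n$. Iterating (8.2) gives

$$a_n\le e^{-n/\kappa}a_0+\frac{C\Psi(v_n)}{\kappa m^2}\sum_{i<n}e^{-(n-i)/(2\kappa)}\lesssim e^{-n/\kappa}(\operatorname{diam}\Theta)^2+\frac{\Psi(v_n)}{m^2}.$$

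If $\hat\theta_T=\theta^{(n)}$, the next step would exceed the budget. Hence

$$T<(D+1)P\sum_{i\le n}N_i\lesssim\kappa Pe^{n/(4\kappa)}.$$

Since $P\asymp\bar\Gamma$, it follows that $e^{-n/\kappa}\lesssim(\kappa\bar\Gamma/T)^4$ and $v_n\lesssim V_T$. QED

### 8.4 Proofs of the Minimax Results

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For $a>0$, let $\psi_a(t)=t\chi(t^2/a^2)$. Then $\psi_a(t)=t$ for $|t|\le a/2$, and

$$|\psi_a(t)|\le\min\{|t|,a\},\qquad|\psi_a^{(l)}|\lesssim a^{1-l}\quad(1\le l\le D+1).$$

For $\theta_0\in\Theta$, let $\mathcal X(\theta_0)$ be the intersection of $\mathsf B$ with the closed cone generated by $\Theta-\theta_0$. All our lower bounds come from the following lemma.

**Lemma 5.** *Let $u_1,\dots,u_q$ be any orthonormal vectors, and let $p_1,\dots,p_q>0$ sum to one. Let $g_j$ be smooth functions on $\mathbb R^K$ that equal $\langle u_j,\cdot\rangle$ near the origin. For $\omega\in\{-1,1\}^q$, put $g_\omega=\sum_j\omega_j\sqrt{p_j}\,g_j$. Suppose that:*

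*(a) for at least $7/8$ of the vectors $\omega$, $\|\nabla^lg_\omega\|\le C_1$ on $\mathsf B$ for $1\le l\le D+1$;*

*(b) $\sum_jp_j^2g_j(x)^2\le1/J$ for all $x\in\mathcal X(\theta_0)$.*

*Then, under **Reg**, $\underline{\mathcal C}\gtrsim J$.*

*Proof.* Call $\omega$ good if it satisfies (a), and put $f_\omega(x)=\chi(\|x\|^2)g_\omega(x)$. On $\mathsf B$, the first two derivatives of $\|x\|^2$ have norm at most $2$, and the higher ones vanish. Also $g_\omega(0)=0$. For good $\omega$, the chain and product rules therefore give $\|\nabla^lf_\omega\|\le C_2$ everywhere, for $l\le D+1$.

Fix an interior point $\theta_1$ of $\Theta$. Define

$$\lambda=\frac L{C_2},\qquad h^{2D+2}=\frac{\sigma^2J}{4\lambda^2T},\qquad\theta_h=\theta_0+h^{3/2}(\theta_1-\theta_0),$$

and

$$F_\omega(\theta)=\frac{3m}4\|\theta-\theta_h\|^2-\lambda h^{D+1}f_\omega\Big(\frac{\theta-\theta_0}h\Big).$$

For good $\omega$, the derivative of order $D+1$ has norm at most $L$, and the Hessian is within $Lh^{D-1}$ of $\frac{3m}2I$. So $F_\omega$ satisfies **Fun** for large $T$.

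Put $\delta=2\lambda h^D/(3m)$ and $\theta_\omega=\theta_h+\delta\sum_j\omega_j\sqrt{p_j}\,u_j$. By convexity, $\Theta$ contains a ball around $\theta_h$ of radius proportional to $h^{3/2}$. As $D\ge2$, the point $\theta_\omega$ is interior for large $T$. Moreover, $(\theta_\omega-\theta_0)/h\to0$, so this point eventually lies in the region where $f_\omega$ is linear. Then $\nabla F_\omega(\theta_\omega)=0$, and $\theta_\omega$ is the minimizer for good $\omega$.

Take $\zeta=0$ and independent errors $\xi\sim\mathcal N(0,\sigma^2/N)$. Fix an algorithm. For every $\omega$, good or not, let $\mathbb P_\omega$ be the law of its transcript under $F_\omega$. Let $\omega^j$ be $\omega$ with sign $j$ reversed.

Consider a call $(\theta,N)$ and put $x=(\theta-\theta_0)/h$. Its contribution to $\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^j})$ is

$$2N\sigma^{-2}\lambda^2h^{2D+2}\,p_j\,g_j(x)^2\chi(\|x\|^2)^2.$$

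This vanishes unless $x\in\mathcal X(\theta_0)$. The chain rule for divergences, the budget and (b) give

$$\sum_jp_j\,\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^j})\le\frac{2\lambda^2h^{2D+2}T}{\sigma^2J}=\frac12.$$

By the inequalities of Pinsker and Jensen, $\sum_jp_j\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\le1/2$.

Let $\hat\omega_j$ be the sign of $\langle\hat\theta-\theta_h,u_j\rangle$, and let $d=\sum_jp_j1\{\hat\omega_j\ne\omega_j\}$. The two error probabilities of a test sum to at least $1-\mathrm{TV}$. Hence the average of $\mathbb E_\omega d$ over all $\omega$ is at least $1/4$.

As $d\le1$, the vectors that are not good contribute at most $1/8$ to this average. Some good $\omega$ thus has $\mathbb E_\omega d\ge1/8$. Finally, $\|\hat\theta-\theta_\omega\|^2\ge\delta^2d$. Therefore $\mathfrak M_T\ge\delta^2/8$ for large $T$, and substituting the value of $h$ gives the claim. QED

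*Proof of Theorem 2.* Under **Reg**, $TV_T\to\sigma^2$, and the last two terms in Theorem 1 are $o(T^{-D/(D+1)})$. The upper bounds follow from Lemma 1 with $\bar\Gamma=2\Gamma$.

For the lower bound, fix $\theta_0$. The convex hull of $\{xx':x\in\mathcal X(\theta_0)\}$ is compact and contains positive definite matrices. Let $S$ minimize $\operatorname{tr}S^{-1}$ over it, and let $J$ be the minimum. Differentiating in the direction $xx'-S$ gives

$$x'S^{-2}x\le J\qquad\text{for all }x\in\mathcal X(\theta_0).$$

Let $d_j$ and $u_j$ be the eigenvalues and orthonormal eigenvectors of $S$. Take $p_j=1/(Jd_j)$ and $g_j=\langle u_j,\cdot\rangle$. Condition (a) holds with $C_1=1$, and the last display is condition (b). Hence $\underline{\mathcal C}\gtrsim J$.

It remains to compare $J$ with $\mathcal A$. We can approximate $S$ arbitrarily well by a finite convex combination $\tilde S=\sum_iw_ix_ix_i'$, where $\|x_i\|\le1$ and $\theta_0+tx_i\in\Theta$ for a common $t>0$. Give mass $1/2$ to $\theta_0$ and mass $w_i/2$ to $\theta_0+tx_i$. With $\bar x=\sum_iw_ix_i$, this design has $\ell\le t$ and

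$$\Sigma=t^2\big(\tfrac12\tilde S-\tfrac14\bar x\bar x'\big)\succeq\tfrac14t^2\tilde S.$$

So $\inf_\mu\mathcal A(\mu,\theta_0)\le4J$. We conclude by taking the supremum over $\theta_0$. QED

*Proof of Theorem 3.* (i) Suppose that a body contains a sphere of radius $a$. The uniform design on it has $\Sigma=a^2I/K$ and, by **P**, $s^2/\lambda_1\le2$. Taking $q=0$ in Definition 1 gives $\Gamma\lesssim K^2(\operatorname{diam}\Theta/a)^2$. In the present case this is of order $K^2/a^2$.

Let the unit vector be $e_1$. Every $x\in\Theta$ has the form $e_1+t(y-e_1)$ with $t\in[0,1]$ and $\|y\|\le a$. Its component orthogonal to $e_1$ has norm at most $ta\le2a\|x-e_1\|$. At $\theta=e_1$, every design therefore has $\sum_{j\ge2}\Sigma_{jj}\le4a^2\ell^2$, and

$$\ell^2\operatorname{tr}\Sigma^{-1}\ge\ell^2\sum_{j\ge2}\frac1{\Sigma_{jj}}\ge\frac{(K-1)^2}{4a^2}.$$

The claim follows from Theorem 2.

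(ii) We flatten a pyramid in $q$ directions, in such a way that the flat coordinates are almost a smooth nonlinear function of the other ones. Put $n=16q^2$ and

$$\mathcal Y=\{y\in\mathbb R^n:\|y\|_1\le1,\ \|y\|_\infty\le1/q\}.$$

**Step 1: the flat directions.** We claim that there is an $n\times q$ matrix $O$ with orthonormal columns, whose rows have squared norm at most $2q/n$, such that

$$\|O'y\|^2\lesssim\frac{\ln n}n\qquad\text{for all }y\in\mathcal Y.\tag{8.3}$$

Let $\Xi$ be an $n\times q$ matrix of independent signs. Then $\mathbb E\|\Xi'\Xi/n-I\|_F^2\le q^2/n=1/16$. So $\Xi'\Xi\succeq nI/2$ with probability at least $3/4$.

The extreme points of $\mathcal Y$ have $q$ entries equal to $\pm1/q$ and all others zero. There are at most $(2n)^q$ of them. For such a point $y$ and a unit vector $u$, Hoeffding's inequality gives $\mathbb P(y'\Xi u>t)\le e^{-qt^2/2}$.

Take a union bound over these points and over a $1/2$-net of the unit sphere with at most $5^q$ elements. With probability at least $3/4$, we get $\max_{y\in\mathcal Y}\|\Xi'y\|\le C\sqrt{\ln n}$. On the intersection of the two events, $O=\Xi(\Xi'\Xi)^{-1/2}$ has the required properties.

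**Step 2: the polytope.** Let $\varepsilon=q^{-D}\sqrt{n/\ln n}$, which is at most $1$, and let $S=I-(1-\varepsilon)OO'$. Define

$$\Theta=\{(t,Sy):\|y\|_1\le t\le1\}\subset\mathbb R^{1+n}.$$

Its diameter is at most $\sqrt5$. Give mass $1/2$ to the origin and spread the rest evenly over the points $(1,\pm Se_i)$. The covariance of this design is block diagonal, with blocks $1/4$ and $S^2/(2n)$. Since $D\ge2$,

$$\mathcal A\lesssim n^2+nq/\varepsilon^2\lesssim q^{2D+1}\ln n.\tag{8.4}$$

**Step 3: the hard functions.** Put $a=1/q$ and $\varphi(t)=t-\psi_a(t)$, and let $\varphi$ act coordinatewise on vectors. We apply Lemma 5 with $\theta_0=0$, $p_j=1/q$ and

$$g(t,w)=(g_1,\dots,g_q)'=O'\big(w-\varepsilon\varphi(w)\big).$$

Near the origin $\varphi$ vanishes, so the $g_j$ are linear with orthonormal gradients.

For (a), write $v=O\omega/\sqrt q$. This is a unit vector, and

$$g_\omega=\langle v,w\rangle-\varepsilon\sum_iv_i\varphi(w_i).$$

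The gradient has norm at most $C$. By Hoeffding's inequality and the bound on the rows of $O$, $\mathbb P(|v_i|>t)\le2e^{-nt^2/4}$ for uniform $\omega$. So $\|v\|_\infty\lesssim\sqrt{\ln n/n}$ for at least $7/8$ of the vectors $\omega$. For those vectors and $2\le l\le D+1$, the form $\nabla^lg_\omega$ is diagonal, and its norm is at most $C\varepsilon\|v\|_\infty q^{l-1}\lesssim1$.

For (b), a point of $\mathcal X(0)$ has $w=Sy$ with $\|y\|_1\le1$. Since $O'S=\varepsilon O'$,

$$g(t,w)=\varepsilon O'\tilde y,\qquad\tilde y=y-\varphi(w).$$

The entries of $OO'$ are at most $2q/n=a/8$ in absolute value. Hence $\|w-y\|_\infty\le a/8$ and $\|\tilde y\|_\infty\le2a$.

If $|y_i|\le a/4$, then $|w_i|\le a/2$ and $\tilde y_i=y_i$. Otherwise $|\tilde y_i|\le2a\le8|y_i|$. Thus $\tilde y/8\in\mathcal Y$, and (8.3) gives

$$\sum_jp_j^2g_j^2\lesssim\frac{\varepsilon^2\ln n}{q^2n}=q^{-2D-2}.$$

Lemma 5 yields $\underline{\mathcal C}\gtrsim q^{2D+2}$. As $n\le\mathcal A$, inequality (8.4) gives $q^{2D+1}\gtrsim\mathcal A/\ln\mathcal A$, and the claim follows. QED

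### 8.5 Proofs of the Applications

*Proof of Theorem 4.* In all upper bounds we take $q=0$ in Definition 1.

(i) By Lemma 1 and Theorem 2, it suffices to show that $\Gamma\lesssim K^2$.

In a box, every point $\theta$ is a corner of a small cube contained in $\Theta$. The same holds when supporting hyperplanes are unique, because the feasible directions at $\theta$ then include an open half-space, and hence an orthonormal basis. The uniform design on such a cube, of side $t$, has $\ell^2=Kt^2$ and $\Sigma=t^2I/12$. By **P**, $s^2/\lambda_1\le2$. So $\Gamma\lesssim K^2$.

For the matrix set, $K=n(n+1)/2$. Let $X$ be standard Gaussian in the space of symmetric matrices. By **W**, the event $\|X\|\le C_3\sqrt n$ has probability at least $11/12$. Let $\tilde X$ be $X$ conditioned on this event.

Then $\tilde X$ is centered. For $\|V\|_F=1$, the Cauchy–Schwarz inequality gives $\mathbb E\langle\tilde X,V\rangle^2\ge1-\sqrt{3/12}=1/2$. By **P**, its spread constant is at most $1$. The design $\vartheta=I/2+\tilde X/(2C_3\sqrt n)$ therefore has

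$$s^2/\lambda_1\le2,\qquad\ell^2\le n,\qquad\operatorname{tr}\Sigma^{-1}\lesssim nK.$$

Hence $\Gamma\lesssim n^2K\lesssim K^2$.

(ii) Here $K=n(n-1)/2$, and $\Theta$ consists of the symmetric matrices $X$ with zero diagonal and $I+X\succeq0$. Its diameter is at most $2n$.

**Upper bound.** Let $y$ be uniform on $[-1,1]^n$, and let $\vartheta$ be the off-diagonal part of $yy'$. It belongs to $\Theta$, because $I+\vartheta=yy'+\operatorname{diag}(1-y_i^2)$. Its orthonormal coordinates $\sqrt2y_iy_j$ are uncorrelated with variance $2/9$. Thus $K^2\le\mathcal A\lesssim n^2K\lesssim K^2$.

The map $y\mapsto\vartheta$ is $2\sqrt n$-Lipschitz, so **P** gives $s^2\lesssim n$. Hence $\Gamma\lesssim K^2n^{1/(2D)}\asymp K^{2+1/(4D)}$.

**Lower bound.** Let $\iota$ be the vector of ones and take $\theta_0=\iota\iota'-I$. Every $X\in\mathcal X(\theta_0)$ is positive semidefinite on the orthogonal complement of $\iota$. Its trace on that subspace is $-\iota'X\iota/n\le1$.

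Put $r=\lfloor n/2\rfloor$, and let $O$ be the $n\times r$ matrix with columns $(e_{2i-1}-e_{2i})/\sqrt2$. These are orthonormal and orthogonal to $\iota$. Therefore

$$O'XO\succeq0,\qquad\operatorname{tr}(O'XO)\le1\qquad\text{for }X\in\mathcal X(\theta_0).\tag{8.5}$$

Let $E_1,\dots,E_q$, with $q=r(r-1)/2\asymp K$, be the $r\times r$ matrices $(e_ie_{i'}'+e_{i'}e_i')/\sqrt2$ for $i<i'$. Set

$$a=r^{-1/(2D)},\qquad p_j=1/q,\qquad g_j(X)=\operatorname{tr}\big(E_j\psi_a(O'XO)\big),$$

where $\psi_a$ acts on eigenvalues. Near the origin, $g_j(X)=\langle OE_jO',X\rangle$. The matrices $OE_jO'$ are orthonormal and have zero diagonal, as Lemma 5 requires.

Since $\psi_a(t)^2\le a|t|$, (8.5) gives $\sum_jg_j(X)^2\le\|\psi_a(O'XO)\|_F^2\le a$. Thus (b) holds with $J=q^2/a\asymp K^{2+1/(4D)}$.

For (a), let $V=q^{-1/2}\sum_j\omega_jE_j$, so that $g_\omega(X)=\operatorname{tr}(V\psi_a(O'XO))$. We have $\|V\|_F=1$. By **W**, $\|V\|\lesssim r^{-1/2}=a^D$ for at least $7/8$ of the vectors $\omega$.

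By Fourier inversion, $\psi_a(Y)=a\int\hat\psi(t)e^{\mathrm itY/a}dt$ for a fixed rapidly decreasing function $\hat\psi$. By Duhamel's formula, the $l$-th derivative of $e^{\mathrm itY/a}$ in a symmetric direction $A$ is $(\mathrm it/a)^l$ times an average of products

$$\Omega_0A\Omega_1\cdots A\Omega_l,$$

with unitary matrices $\Omega_i$. Let $\|A\|_F\le1$. Such a product has Frobenius norm at most $1$ if $l=1$, and nuclear norm at most $1$ if $l\ge2$.

The map $X\mapsto O'XO$ is a contraction. Hence the first derivative of $g_\omega$ in a unit direction is at most $C\|V\|_F$. For $2\le l\le D+1$, the $l$-th one is at most $Ca^{1-l}\|V\|\lesssim1$. Polarization gives (a), and Lemma 5 completes the proof. QED
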